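# A cube-root law for ramp-limited optimal resource allocation with multiple demands

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a group of agents that must move from a feasible allocation to a minimizer of a separable convex cost subject to $m$ linear demand equations. Every decision variable has a ramp limit, the demands must be met throughout the transient, and marginal costs are observed only at the current operating point. Let $T^\star$ be the time the agents would need if they knew the costs in advance. We show that the best worst-case guarantee is $\Theta(m^{1/3})\,T^\star$. For differentiable convex costs, we give a deterministic algorithm that reaches an exact minimizer in time $O(m^{1/3})\,T^\star$, regardless of the number of agents, the demand matrix and the conditioning. The algorithm stores gradients and uses network-wide computations, whose duration is not counted. Conversely, for a suitable demand matrix, no deterministic or randomized algorithm improves this order. The lower bound holds even for strongly convex costs with Lipschitz gradients, with no restriction on their condition number.**

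## I. Introduction

Continuous-time optimization algorithms are attractive in economic dispatch and other in-network decision problems because they can be run as feedback laws. Their speed, however, is not meaningful by itself, since any flow becomes faster when its vector field is multiplied by a constant. Kia, Wei and Chen [1] confront this issue when evaluating their distributed transformed primal-dual (D-TPD) algorithm. Following [2], they write the decision dynamics as $\dot x=u$ and call one algorithm faster than another only if it is faster at a comparable control effort $\|u\|_\infty$. They apply this test in simulations with one demand equation, and they list multiple demand equations as future work.

This criterion raises a basic question: how fast can *any* resource allocation algorithm be at a given control effort? We study this question for

$$\min_{x\in\mathbb R^n} f(x)=\sum\nolimits_{j=1}^n f_j(x_j)\quad\text{subject to}\quad Ax=b,\qquad A\in\mathbb R^{m\times n}. \tag{1}$$

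The index $j$ runs over the subagents of all agents, so the cluster-based problem of [1] is the case $A=\mathbf 1^\top$. As in gradient-based flows, subagent $j$ observes $f_j'$ only at its current position. We impose $\|u\|_\infty\le1$, which for a generator is a ramp limit. We also require $Ax(t)=b$ at all times. D-TPD does not have this last property, but it is needed when the trajectory is applied to a plant whose balance equations must hold [3], [4].

Flows that respect ramp limits and keep a single demand satisfied are designed in [4], with convergence guarantees. For general affine constraints, accelerated methods and optimal complexity bounds are available [5], [6]. These count iterations, gradient evaluations or messages, and they do not limit the motion between evaluations. The minimum-time formulation of [7] also counts queries. The continuous-time lower bounds of [8] fix the time scale through the linearized dynamics of algorithms of a given order. Closer to our setting are the Euclidean path length bounds for gradient flow in [9] and the problem of chasing nested convex sets [10]. For the latter, the optimal competitive ratio in $\ell_\infty$ is linear in the dimension. To our knowledge, no earlier work determines the best performance achievable in (1) under a ramp limit.

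In this paper, we determine that performance up to an absolute constant. Relative to agents who know the costs in advance, the optimal worst-case slowdown is $\Theta(m^{1/3})$. Theorem 4.1 gives the upper bound for every $A$ and all differentiable convex costs that admit a minimizer. Theorem 5.1 gives the lower bound for a suitable $A$, against randomized algorithms with unlimited memory. As in the criterion of [1], only the motion of $x$ is limited. Our algorithm stores gradients and performs network-wide computations, so it is not a neighbor-only differential equation.

The exponent comes from a balance. We show that a fixed probing motion of duration $O(KT^\star)$ leaves $O(m/K^2)$ adaptive corrections, each of duration $O(T^\star)$. The two costs agree at $K=m^{1/3}$.

Several ingredients come from elsewhere. Balancing a warm start against a descent, and proving optimality with a hidden path, goes back to Aldous's work on local search [11]. Revealing a convex function one piece at a time follows Nemirovski [12]. A similar balance gives the exponent $1/3$ in electrical-flow algorithms [13]. Our correction step is a least-norm projection onto cuts in the style of Haugazeau [14], combined with the doubling schedule of linear search [15]. Our probing lemma is related to plank and coefficient theorems [16], [17]. Its proof uses a change of density in the manner of Lewis [18] and a peakedness comparison in the manner of Vaaler [19]. Independence from $n$, with no logarithmic loss, rests on a theorem of Reis and Rothvoss [20].

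## II. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\tau_+=\max\{\tau,0\}$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. For an index set $B$, $x_B$ is the corresponding subvector and $A_B$ is the corresponding set of columns. For a subspace $E$, we let $E_B=\{x_B:x\in E\}$. All quadratic forms are positive semidefinite. If $z$ minimizes a quadratic form $Q$ over a convex set $\mathcal C$, first-order optimality gives

$$Q(z')\ge Q(z)+Q(z'-z),\qquad z'\in\mathcal C. \tag{2}$$

We use Prékopa's theorem [21], which states that marginals of log-concave functions are log-concave. We also use the following result on the zonotope $Z(A)=\{Ax:\|x\|_\infty\le1\}$. It is [20, Theorem 2] with $\varepsilon=1/2$, after rescaling.

**Lemma 2.1 (Linear-size approximation of zonotopes [20]):** *There is an absolute constant $c_0$ such that, for every matrix $A$ with $m$ rows, some matrix $A'$ with $m$ rows and at most $c_0m$ columns satisfies $Z(A')\subseteq Z(A)\subseteq3Z(A')$.*

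## III. Problem Statement

We consider problem (1) under the following assumptions.

**Assumption 1:** The agents know $A$ and communicate over a connected graph. Communication and exact computation take no time, and memory is unrestricted.

**Assumption 2:** Each $f_j:\mathbb R\to\mathbb R$ is convex and differentiable, problem (1) has a minimizer, and $Ax(0)=b$.

After a translation, we take $x(0)=0$ and $b=0$, and we write $V=\ker A$. Unequal ramp limits can be absorbed by rescaling the variables. As in [1], local bounds are treated as penalties in the costs, so they may be exceeded during the transient. By the KKT condition, $y\in V$ is a minimizer if and only if $\nabla f(y)\perp V$.

**Definition 3.1 (Ramp-limited algorithm):** An algorithm for $A$ assigns to each cost $f$ an absolutely continuous trajectory $x^f$, with $x^f(0)=0$ and $\|\dot x^f\|_\infty\le1$ almost everywhere. It must be causal: if $f_j=\tilde f_j$ on a neighborhood of $x_j^f([0,t])$ for every $j$, then $x^{\tilde f}=x^f$ on $[0,t]$. It is *feasible* if $x^f(t)\in V$ for all $f$ and $t$. A *randomized* algorithm is a random choice of such a map. We assume joint measurability in the random seed and in the parameters of the costs.

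This definition permits dual variables, momentum, stored gradients and higher derivatives. It excludes evaluating a cost away from the points that have been visited.

Define

$$T^\star=\min\{\|x^\star\|_\infty: x^\star\text{ solves (1)}\}.$$

No trajectory reaches a minimizer before time $T^\star$. Agents who know $f$ attain this time by moving along a segment, which is feasible. Our objective is to find the smallest factor $\varrho(m)$ such that every $A$ with $m$ rows has a feasible algorithm that settles at a minimizer by time $\varrho(m)T^\star$ for every $f$.

## IV. Probe-and-cut algorithm

To *probe* a vector $w\in V$ means to move at full speed along the segments $0\to w\to-w\to0$. This motion is feasible and takes time $4\|w\|_\infty$. During it, subagent $j$ records $f_j'$ on $[-|w_j|,|w_j|]$, and so learns $f_j$ there up to an additive constant.

The algorithm uses vectors $w^0,\dots,w^S\in V$ and a quadratic form $Q$ on $V$. They depend only on $A$ and are constructed in Lemma 4.2. Let $h_j=\max_k|w_j^k|$. A *phase of radius $r$* begins by probing $rw^0,\dots,rw^S$ and setting

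$$h^0=rh,\qquad \mathcal C_0=\{x\in V:\|x\|_\infty\le r\},\qquad z^0=0.$$

It then repeats the following steps for $k=0,1,\dots$

1. From the recorded data, compute a minimizer $y^k$ of $f$ over $\mathcal D_k=\{x\in V:|x_j|\le h_j^k,\ j\in[n]\}$.
2. If $\nabla f(y^k)\perp V$, move straight to $y^k$ and stop permanently.
3. Set $\mathcal C_{k+1}=\{x\in\mathcal C_k:\nabla f(y^k)^\top(x-y^k)\le0\}$. If this set is empty, end the phase.
4. Let $z^{k+1}$ minimize $Q$ over $\mathcal C_{k+1}$. Probe $2z^{k+1}$ and set $h_j^{k+1}=\max\{h_j^k,2|z_j^{k+1}|\}$.

Ties are broken by fixed rules. We need initial probes that are short, yet make every later discovery increase $Q$ substantially. The next lemma is the main tool.

**Lemma 4.1 (One probe covers half of the coordinates):** *Let $E\subseteq\mathbb R^M$ be a subspace and let $B\subseteq[M]$ be nonempty. There exist $w\in E$ with $\|w\|_\infty\le1$ and a quadratic form $Q_B$ on $E_B$ such that*

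$$Q_B(x_B)\le1352\sqrt{|B|M}\,\|x\|_\infty^2\quad\text{for all }x\in E, \tag{3}$$

*and such that at least half of the indices $j\in B$ satisfy*

$$x_j^2\le w_j^2\,Q_B(x_B)\quad\text{for all }x\in E. \tag{4}$$

*Proof:* Let $\nu=\sqrt{|B|/M}\le1$ and $d=\dim E_B\le|B|$. If $d=0$, take $w=0$ and $Q_B=0$. Otherwise, identify $E_B$ with $\mathbb R^d$.

We first choose weights. For $q\in\mathbb R^M_{>0}$ and $z\in\mathbb R^d$, minimize $\sum_iq_ix_i^2$ over all $x\in E$ with $x_B=z$. The minimizer has the form $x_i=\xi_i^\top z$, where $\xi_i$ depends smoothly on $q$. The minimum equals $z^\top Gz$, where

$$G=G(q)=\sum\nolimits_iq_i\xi_i\xi_i^\top\succ0.$$

By the envelope theorem, $\partial G/\partial q_i=\xi_i\xi_i^\top$.

Since $G(q)\preceq\|q\|_\infty G(\mathbf 1)$, the function $\log\det G-\nu\sum_iq_i$ attains its maximum over $\{q\ge\nu\mathbf 1\}$. Fix a maximizer. Its optimality conditions give

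$$\ell_i:=\xi_i^\top G^{-1}\xi_i\le\nu,\quad\text{with equality if }q_i>\nu.$$

Because $\sum_iq_i\ell_i=d$, we obtain $\sum_iq_i\le M\nu+d/\nu\le2\sqrt{|B|M}$. Define $Q_B(z)=676\,z^\top Gz$. Then (3) follows from $x_B^\top Gx_B\le\sum_iq_ix_i^2$.

Next, we construct a random probe. Let $\chi(\tau)=(1-\tau^4)_+^3$, and let $\varphi=-\log\chi$ on $(-1,1)$. Then

$$\varphi''(\tau)=\frac{36\tau^2+12\tau^6}{(1-\tau^4)^2}.$$

Thus $\chi$ is even, log-concave and $C^2$. Moreover, $\varphi''$ increases with $|\tau|$, and $\varphi''\chi\le48\tau^2$. Draw $z$ from the compactly supported $C^2$ density

$$\rho(z)\propto e^{-z^\top Gz/2}\prod\nolimits_{i=1}^M\chi(\xi_i^\top z).$$

Fix $i$ with $\xi_i\ne0$. The variable $\tau=\xi_i^\top z$ has density proportional to $e^{-\tau^2/(2\nu)}\chi(\tau)\psi(\tau)$, where $\psi$ is the corresponding marginal of

$$\exp\Big(-\tfrac12z^\top(G-\xi_i\xi_i^\top/\nu)z\Big)\prod\nolimits_{k\ne i}\chi(\xi_k^\top z).$$

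Since $\ell_i\le\nu$, the matrix $G-\xi_i\xi_i^\top/\nu$ is positive semidefinite. By Prékopa's theorem, $\psi$ is log-concave. It is also even, hence nonincreasing in $|\tau|$. By Chebyshev's association inequality, removing the factor $\psi$ can only increase the mean of $\varphi''$. With $\gamma$ a standard Gaussian variable, and using $\nu\le1$, we get

$$\mathbb E\,\varphi''(\xi_i^\top z)\le\frac{48\,\mathbb E(\sqrt\nu\gamma)^2}{\mathbb E\,\chi(\sqrt\nu\gamma)}\le\frac{48\nu}{\chi(1/2)\,\mathbb P(|\gamma|\le1/2)}\le160\nu\le160q_i.$$

For any direction $e\in\mathbb R^d$, the identity $\int\partial_e^2\rho=0$ now yields

$$\mathbb E(\partial_e\log\rho)^2=e^\top Ge+\sum\nolimits_i(\xi_i^\top e)^2\,\mathbb E\,\varphi''(\xi_i^\top z)\le161\,e^\top Ge. \tag{5}$$

Finally, we show that each coordinate is often large. Let $j\in B$ with $\xi_j\ne0$, and take $e=G^{-1}\xi_j/\ell_j$. Then $\xi_j^\top e=1$ and $e^\top Ge=1/\ell_j$. By (5) and the Cauchy–Schwarz inequality, the density $\rho_j$ of $\xi_j^\top z$ satisfies

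$$\sup\rho_j\le\tfrac12\int|\rho_j'|\le\tfrac12\int|\partial_e\rho|\le\frac{13}{2\sqrt{\ell_j}}.$$

Therefore $|\xi_j^\top z|\ge\sqrt{\ell_j}/26$ with probability at least $1/2$. This inequality holds trivially if $\xi_j=0$. Hence some $z$ with $\rho(z)>0$ satisfies it for at least half of the indices $j\in B$.

For this $z$, set $w_i=\xi_i^\top z$. Then $w\in E$ and $\|w\|_\infty\le1$. For each of those indices $j$ and every $x\in E$, we have $x_j=\xi_j^\top x_B$. Thus $x_j^2\le\ell_j\,x_B^\top Gx_B\le w_j^2Q_B(x_B)$. ∎

**Lemma 4.2 (Initial probes):** *There is an absolute constant $c_1\ge2$ with the following property. For every $A$ with $m\ge1$ rows, there exist $w^0,\dots,w^S\in V$ and a quadratic form $Q$ on $V$ such that, with $h_j=\max_k|w_j^k|$:*

*(a) $\sum_k\|w^k\|_\infty\le c_1m^{1/3}$;*

*(b) $Q(x)\le c_1m^{1/3}\|x\|_\infty^2$ for all $x\in V$;*

*(c) for each $j\in[n]$, either $h_j\ge2$, or $x_j^2\le h_j^2Q(x)$ for all $x\in V$.*

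*Proof:* The case $V=\{0\}$ is trivial. Otherwise, let $v$ be a vertex of $V\cap[-1,1]^n$, and set $J=\{j:|v_j|<1\}$ and $F=[n]\setminus J$. The columns of $A_J$ are independent because $v$ is a vertex, so $|J|\le m$. The probe $w^0=2v$ gives (c) on $F$.

Apply Lemma 2.1 to $A_F$ to obtain $A'$, and let

$$E=\{(y,\zeta):A_Jy+A'\zeta=0\}\subseteq\mathbb R^M,\qquad M\le(1+c_0)m.$$

The two zonotope inclusions have the following consequences.

- (i) For every $(y,\zeta)\in E$, some $x\in V$ has $x_J=y$ and $\|x\|_\infty\le\|(y,\zeta)\|_\infty$.
- (ii) For every $x\in V$, some $(x_J,\zeta)\in E$ has $\|(x_J,\zeta)\|_\infty\le3\|x\|_\infty$.

Set $B_1=J$. While $B_k$ is nonempty, apply Lemma 4.1 to $E$ and $B_k$, and let $B_{k+1}$ consist of the indices of $B_k$ for which (4) fails. Then $|B_k|\le2^{1-k}M$, so the process ends. The numbers $\lambda_k=(2^{(1-k)/2}M)^{1/3}$ satisfy

$$\sqrt{|B_k|M}\le\lambda_k^3,\qquad\sum\nolimits_k\lambda_k\le10M^{1/3}.$$

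Lift the vector from stage $k$ to $V$ using (i), and multiply it by $\lambda_k$ to obtain $w^k$. Define

$$Q(x)=\sum\nolimits_k\lambda_k^{-2}Q_{B_k}(x_{B_k}),$$

which is well defined on $V$ by (ii). Then $\sum_k\|w^k\|_\infty\le2+10M^{1/3}$, which gives (a). By (3) and (ii),

$$Q(x)\le9\cdot1352\,\Big(\sum\nolimits_k\lambda_k\Big)\|x\|_\infty^2,$$

which gives (b). Each $j\in J$ satisfies (4) at some stage $k$. At that stage, $x_j^2\le(w_j^k)^2\lambda_k^{-2}Q_{B_k}(x_{B_k})\le h_j^2Q(x)$, which gives (c). ∎

It remains to schedule the phases. Let $\Lambda=37c_1m^{1/3}$. If $\nabla f(0)\perp V$, the agents stay at the origin. Otherwise, for each $l\in\mathbb Z$, they run the phase of radius $2^l$ during $[\Lambda2^l,\Lambda2^{l+1}]$, unless they have already stopped. After an unsuccessful phase they wait at the origin for the next one. This schedule does not use $T^\star$.

**Theorem 4.1 (Settling time for convex local costs):** *Let Assumptions 1 and 2 hold. The probe-and-cut algorithm is feasible, satisfies $\|\dot x\|_\infty\le1$, and settles at an exact minimizer of (1) by time $148c_1m^{1/3}T^\star$.*

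*Proof:* Feasibility and the ramp limit hold by construction. Consider a phase of radius $r$ and an iteration $k$ that reaches Step 4. We claim that

$$|z_j^{k+1}|\ge h_j^k>0\quad\text{for some }j. \tag{6}$$

By Lemma 4.2(c), every coordinate with $h_j^k=0$ vanishes on $V$. Hence, if (6) fails, $z^{k+1}$ is an interior point of $\mathcal D_k$ relative to $V$. The affine function $\nabla f(y^k)^\top(x-y^k)$ is nonnegative on $\mathcal D_k$ by optimality of $y^k$, and it is nonpositive at $z^{k+1}$. It is therefore constant on $V$. The algorithm would then have stopped in Step 2, which proves (6).

For $j$ as in (6), we have $rh_j\le h_j^k\le|z_j^{k+1}|\le r$. Thus the second alternative of Lemma 4.2(c) applies, and $h_j>0$ because $z_j^{k+1}\ne0$. Since $|z_j^k|\le h_j^k/2$,

$$|z_j^{k+1}-z_j^k|\ge h_j^k/2\ge rh_j/2.$$

It follows that $Q(z^{k+1}-z^k)\ge r^2/4$. As $z^k$ minimizes $Q$ over $\mathcal C_k\supseteq\mathcal C_{k+1}$, inequality (2) gives

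$$Q(z^{k+1})\ge Q(z^k)+r^2/4.$$

By Lemma 4.2(b), Step 4 is executed at most $4c_1m^{1/3}$ times.

Each execution takes time at most $8r$. The initial probes take at most $4c_1m^{1/3}r$, and a final move takes at most $c_1m^{1/3}r$. The phase therefore lasts at most $\Lambda r$ and fits in its time slot.

By convexity, every minimizer $x^\star$ satisfies

$$\nabla f(y^k)^\top(x^\star-y^k)\le f(x^\star)-f(y^k)\le0.$$

If $r\ge T^\star$, the sets $\mathcal C_k$ are thus never empty. The phase must then stop in Step 2, where the KKT condition certifies a minimizer.

Suppose $T^\star>0$. A phase with $\Lambda r<T^\star$ cannot reach a minimizer, so there is a first successful phase. Its radius is less than $2T^\star$, and it ends by time $4\Lambda T^\star$. ∎

**Remark 4.1 (Starting radius):** The phases above accumulate at $t=0$. Starting instead from any radius $r_0>0$ and doubling gives settling time at most $2\Lambda\max\{r_0,2T^\star\}$.

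**Remark 4.2 (Two easy cases):** Suppose $A=\mathbf 1^\top$ and $n\ge2$, as in [1]. Then $V$ contains a vector $w$ with $1\le|w_j|\le2$ for all $j$. Probing $rw$ reveals $f$ on the whole cube of radius $r$, so the same schedule settles by time $36T^\star$. If instead arbitrary transient violations of the demands are allowed, one can probe $r\mathbf 1$ and settle by time $20T^\star$ for every $A$. The factor $m^{1/3}$ is thus the price of keeping many demands satisfied while moving.

## V. A worst-case example

We now show that Theorem 4.1 has the optimal order. The conclusion holds even if a moderate violation of the demands is tolerated.

**Theorem 5.1 (Lower bound for strongly convex local costs):** *For every $m\ge256$, there is a matrix $A$ with $m$ rows, at most $2m$ columns and row $\ell_1$-norms at most $3$ that has the following property. Consider any deterministic or randomized algorithm that always maintains $\|Ax(t)\|_\infty\le1/4$. There are strongly convex costs $f_j$ with Lipschitz gradients such that $1\le T^\star\le5$ and, with probability at least $1/2$,*

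$$\|x(t)-x^\star\|_\infty>T^\star/10\quad\text{for all }t\le m^{1/3}T^\star/255.$$

*Proof:* Let $K\ge4$ be the largest power of two with $4K^3\le m$. Set $T=K/16$ and $\delta=1/(8K^3)$. Since $K>(m/32)^{1/3}$, we have $T\ge m^{1/3}/51$.

The example has $K$ layers of $K^2$ nodes, and the costs hide a path with one node in each layer. Searching a whole layer takes time of order $K$, and so does following the path.

*The demand equations.* Choose distinct unit vectors $c_g$, $g\in[K^2]$, in the open positive quadrant of $\mathbb R^2$. Let $P_g$ be an invertible $2\times2$ matrix with positive entries whose rows are unit vectors. We take these rows so close to $c_g^\top$ that $P_g(c_{g'}-c_g)<0$ for all $g'\ne g$. Define

$$\pi(g,\omega)=c_g+\eta P_g^{-1}\omega,\qquad\omega\in[0,1]^2,$$

where $\eta\in(0,1/2]$ is small enough that, for all $g$ and $\omega$,

$$\|\pi(g,\omega)\|_2\le2,\qquad P_{g'}\pi(g,\omega)\le P_{g'}c_{g'}-\eta\mathbf 1\quad(g'\ne g). \tag{7}$$

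Layer $k\in[K]$ has decision variables $a_k\in\mathbb R^{2K^2}$ and $p_k\in\mathbb R^2$. Let $H$ be a Hadamard matrix of order $2K^2$. We abbreviate $s_k=Ha_k/(2K^2)$ and split $s_k$ into pairs $s_{k,g}\in\mathbb R^2$, $g\in[K^2]$. Since $H^\top H=2K^2I$ and $H$ has entries $\pm1$,

$$\|s_k\|_2\le\|a_k\|_\infty\le\|s_k\|_1. \tag{8}$$

Further decision variables $\alpha_{k,g},\beta_{k,g}\in\mathbb R^2$ obey the demand equations

$$\alpha_{k,g}=P_gp_k-\eta s_{k,g}\quad(k\le K),\qquad\beta_{k,g}=s_{k,g}-\delta p_{k+1}\quad(k<K). \tag{9}$$

These are at most $4K^3$ scalar equations. We add equations of the form $x_j=0$, each with a new variable, until there are $m$. Then $n=m+2K^3+2K\le2m$, and every row has $\ell_1$-norm at most $3$.

*The costs.* Draw $(g_k,\omega_k)$, $k\in[K]$, independently and uniformly from $[K^2]\times[0,1]^2$. Set $\pi_k=\pi(g_k,\omega_k)$, and set $\theta_k=\mathbf 1+\omega_k-\delta\pi_{k+1}$ for $k<K$. Consider the inequalities

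$$\|x\|_\infty\le4,\qquad p_1\ge\pi_1,\qquad\alpha_{k,g}\le P_gc_g-\eta\mathbf 1\quad(\text{all }k,g), \tag{10a}$$

$$\beta_{k,g_k}\le\theta_k\quad(k<K). \tag{10b}$$

We call the $k$th inequality in (10b) *link $k$*, and say that it is located at node $(k,g_k)$. The offset $\omega_k$ acts as a one-time pad, so that a link found out of order reveals almost nothing about the next node.

Each scalar inequality in (10) involves a single variable. Let $f$ be $\mu\|x\|_2^2$ plus the sum of the squared violations of these scalar inequalities. For $\mu>0$, this cost is separable and strongly convex, and its gradient is Lipschitz.

Take $p_k=\pi_k$, $s_{k,g_k}=\mathbf 1+\omega_k$, and $s_{k,g}=0$ for $g\ne g_k$. By (7) and (8), this defines a point of $V$ that satisfies (10). Conversely, every point of $V$ satisfying (10) obeys

$$p_k\ge\pi_k\ \Longrightarrow\ s_{k,g_k}\ge\mathbf 1+\omega_k\ \Longrightarrow\ p_{k+1}\ge\pi_{k+1}. \tag{11}$$

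The first implication uses the positivity of $P_{g_k}$ and the bound on $\alpha_{k,g_k}$. The second, for $k<K$, uses link $k$.

The point constructed above shows that $f(x^\star)\le16\mu n$. Hence $x^\star$ violates each inequality in (10) by at most $4\sqrt{\mu n}$. The chain (11) amplifies these errors by a factor that depends only on $K$, $\eta$ and $\delta$. We can therefore fix $\mu>0$, independently of the random data, such that

$$\|x^\star\|_\infty\le5,\qquad s^\star_{k,g_k}\ge\tfrac34\mathbf 1\quad(k\in[K]). \tag{12}$$

By (8), this gives $1\le T^\star\le5$.

*What an algorithm can observe.* Fix a deterministic algorithm. Call node $(k,g)$ *warm* from the first time $\sigma_{k,g}\in[0,\infty]$ at which $\|s_{k,g}\|_\infty\ge1/4$, and write $\sigma_k=\sigma_{k,g_k}$. By (8) and (12), if $\|x(t)-x^\star\|_\infty\le1/2$ for some $t\le T$, then $\sigma_k\le T$ for all $k$. We will show that this event has probability less than $1/2$.

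By (8), $\|\dot s_k\|_2\le1$. Minkowski's inequality then gives

$$\sum\nolimits_g\Big(\int_0^T\|\dot s_{k,g}\|_2\,dt\Big)^2\le T^2.$$

Hence at most $16T^2=K^2/16$ nodes of each layer are warm by time $T$.

For $t\le\min\{T,\sigma_{k,g}+1/4\}$, the ramp limit and the tolerance in (9) give

$$\beta_{k,g}(t)\le(\tfrac12+\delta T+\tfrac14)\mathbf 1<(1-2\delta)\mathbf 1.$$

Every link threshold used in this proof is at least $(1-2\delta)\mathbf 1$. By causality, we obtain the following property.

(P) Adding or deleting links at a set of nodes does not change the trajectory up to any time $t\le T$ that satisfies $t\le\sigma_{k,g}+1/4$ at all of those nodes.

*Long skips are unlikely.* For $j\in[K]$, let $L_j$ be the largest $l\in\{0,\dots,K-j\}$ such that

$$\sigma_{j+1},\dots,\sigma_{j+l}\le\min\{T,\sigma_j+1/4\}.$$

We claim that

$$\mathbb P(L_j\ge l)\le16^{-l}+4K\delta,\qquad1\le l\le K-j. \tag{13}$$

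Delete link $j$ from the cost. By (P), the event $L_j\ge l$ implies the event $\mathcal E$ that $\sigma_{j+1},\dots,\sigma_{j+l}\le T$ in the run on the reduced cost.

Condition on all the $g_k$ and on $\omega_1,\dots,\omega_j$. The only remaining randomness in the reduced cost lies in $\theta_{j+1},\dots,\theta_{K-1}$. Reveal these in decreasing order of index. Given also $\omega_{k+1},\dots,\omega_K$, the threshold $\theta_k$ is uniform on $[1,2]^2-\delta\pi_{k+1}$. This law is within total variation distance $4\delta$ of the uniform law on $[1,2]^2$. We may thus replace these thresholds by uniform variables on $[1,2]^2$, independent of everything else. This changes $\mathbb P(\mathcal E)$ by at most $4K\delta$.

After this replacement, condition on all data except the tuple $(g_{j+1},\dots,g_{j+l})$. This tuple is uniform, and it affects the cost only through the locations of links. For each tuple for which $\mathcal E$ occurs, record the rank of each of its nodes in the order in which the nodes of that layer become warm. Ties are broken by index. There are at most $(K^2/16)^l$ possible records.

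Distinct tuples $g$ and $g'$ have distinct records. To see this, let $\mathcal N$ consist of the nodes $(k,g_k)$ and $(k,g_k')$ with $g_k\ne g_k'$. Let $t\le T$ be the first time a node of $\mathcal N$ is warm in the run for $g$. By (P), the two runs agree on $[0,t]$, so this node has the same rank in both. It belongs to exactly one of the two tuples. Their recorded ranks in its layer therefore differ.

Since there are $K^{2l}$ tuples, $\mathcal E$ has conditional probability at most $16^{-l}$. This proves (13).

*Conclusion.* Summing (13) over $j$ and $l$ gives

$$\mathbb E\sum\nolimits_jL_j\le K/15+4K^3\delta=K/15+1/2.$$

Suppose $\sigma_k\le T$ for all $k$. Set $j_1=1$ and $j_{i+1}=j_i+L_{j_i}+1$, for as long as this index is at most $K$. By maximality of $L_{j_i}$, we have $\sigma_{j_{i+1}}>\sigma_{j_i}+1/4$. There are thus at most $4T+1$ such indices, and

$$K=\sum\nolimits_i(1+L_{j_i})\le K/4+1+\sum\nolimits_jL_j.$$

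Hence $\sum_jL_j\ge K/2$. By Markov's inequality, this has probability at most $2/15+1/K<1/2$.

For a randomized algorithm, average this bound over the seed. By Fubini's theorem, there is a fixed cost for which, with probability at least $1/2$, $\|x(t)-x^\star\|_\infty>1/2$ throughout $[0,T]$. The theorem follows from $T^\star\le5$ and $T\ge m^{1/3}/51$. ∎

Theorems 4.1 and 5.1, together with the trivial bound $\varrho(m)\ge1$, give

$$m^{1/3}/255\le\varrho(m)\le148c_1m^{1/3}\qquad\text{for all }m\ge1.$$

## VI. Conclusions

We determined the fastest worst-case convergence possible at a given peak control effort for separable convex resource allocation, when the demands must be met at all times and the costs are learned only along the trajectory. With $m$ demand equations, the optimal time is $\Theta(m^{1/3})$ times that of fully informed agents. The guarantee needs neither strong convexity nor Lipschitz gradients, and randomization does not improve its order.

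We did not optimize the constants, and the hard instances are badly conditioned, so better bounds may hold for well-conditioned costs or structured demand matrices. It remains open whether a neighbor-only flow that stores no gradients can attain the cube-root law.

## References

[1] S. S. Kia, J. Wei, and L. Chen, "Distributed optimal resource allocation using transformed primal-dual method," *IEEE Control Systems Letters* paper presented at the American Control Conference, 2023.

[2] H. Moradian and S. S. Kia, "A distributed continuous-time modified Newton–Raphson algorithm," *Automatica*, vol. 136, p. 109886, 2022.

[3] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, pp. 226–237, 2015.

[4] M. Doostmohammadian and H. R. Rabiee, "Distributed automatic generation control subject to ramp-rate-limits: Anytime feasibility and uniform network-connectivity," arXiv:2509.06588, 2025.

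[5] L. Chen and J. Wei, "Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints," arXiv:2611.17026, 2026.

[6] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

[7] L. Mudrik, I. Kaminer, and P. P. Khargonekar, "First-order optimization as minimum-time control," arXiv:2608.13915, 2026.

[8] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," in *International Conference on Machine Learning*, 2020.

[9] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[10] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

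[11] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability*, vol. 11, 1983.

[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[13] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *ACM Symposium on Theory of Computing*, 2011.

[14] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.

[15] A. Beck and D. J. Newman, "Yet more on the linear search problem," *Israel Journal of Mathematics*, vol. 8, 1970.

[16] K. Ball, "The plank problem for symmetric bodies," *Inventiones Mathematicae*, vol. 104, 1991.

[17] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Mathematical Journal*, vol. 9, 1998.

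[18] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Mathematica*, vol. 63, 1978.

[19] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific Journal of Mathematics*, vol. 83, 1979.

[20] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[21] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, 1973.
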